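# Primal Flow Formulations for Staircase Compatibility and their Optimal Size in Project Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bärmann, Gellermann, Merkert and Schneider showed that the clique problem with multiple-choice constraints under staircase compatibility is a dual network flow problem, and that their constraint matrix need not be graphic. We study how many arcs are required to turn it into a primal flow problem by means of auxiliary variables. For project scheduling with time lags, $m$ tasks and at most $n$ starting times per task, the worst-case answer is $2^{\Theta(m)}n$. The lower bound allows capacities, directed cycles and arbitrary affine projections, and it holds for instances whose dual-flow formulation has size $O(mn)$. The upper bound is attained by a shortest-path formulation and holds for arbitrary real starting times and lags. It rests on a covering theorem for polytopes defined by difference constraints. For general staircase instances with $m$ subsets of at most $n$ nodes, we construct a shortest-path formulation with $m^{O(m)}n$ arcs. To this end, we write the solution set as a union of $m^{O(m)}$ cycle-free instances, and we show that $(m-2)!$ of them can be necessary. For the number of arcs in this wider class, a factor $\log m$ in the exponent remains open.

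**Keywords:** Staircase Compatibility, Extended Formulations, Network Flows, Project Scheduling, Lower Bounds

**Mathematics Subject Classification:** 90C27 - 90C57 - 90C35 - 52B12

## 1 Introduction

Most totally unimodular models in applications are of one of two kinds. A *dual* flow model bounds differences of node potentials,

$$y_v-y_u\le d_{uv},$$

while a *primal* flow model imposes flow conservation,

$$f(\delta^+(v))-f(\delta^-(v))=b_v.$$

Bärmann, Gellermann, Merkert and Schneider [BGMS18] consider the problem of choosing pairwise compatible nodes, one from each of $m$ ordered subsets. Under staircase compatibility, they describe its convex hull by a model of the first kind, which generalizes a known formulation for project scheduling [MSSU01]. They also ask whether their matrix is of the second kind, and find that a $K_{3,3}$ can prevent this [BGMS18, Example 3.8].

That obstruction concerns one particular matrix. It leaves open whether a somewhat larger primal model projects onto the same polytope. If each subset has $n$ nodes, enumeration gives such a model with at most $n^m$ arcs. The usual dynamic program along a fixed order of the subsets also has an exponent of $n$ that grows with $m$, as it stores every earlier choice that still matters.

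We show that the correct exponent of $n$ is one, and that the price has to be paid in $m$ instead. For project scheduling with time lags, the worst-case number of arcs is

$$2^{\Theta(m)}\,n.$$

For general staircase instances, it lies between $2^{\Omega(m)}n$ and $m^{O(m)}n$. So for each fixed number of subsets, the cographic formulation can be replaced by a graphic one at the expense of a constant factor. This factor must grow exponentially with $m$, even if every task is linked to only three others.

Staircase polytopes are affinely isomorphic to order polytopes. Mészáros, Morales and Striker [MMS19] show that order polytopes of strongly planar posets are flow polytopes, and Higashitani and Ohsugi [HO26] study when a flow polytope is affinely equivalent to an order polytope. Neither work allows projections. Fiorini and Pashkovich [FP15] introduced flow-based extended formulations, proved exponential lower bounds in the uncapacitated case and asked for bounds in the capacitated case. General lower bounds such as [Rot17] cover capacities, but they cannot apply to polytopes that have a compact linear description. Our lower bound starts from the path-exchange argument of [FP15] and ends with a counting argument that Razgon [Raz16] used for read-once branching programs.

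Our main contribution is the joint dependence on $m$ and $n$, and most of the work goes into the constructions. Algorithms that are linear in $n$ are known for related problems, by variable elimination [Cha13] and by twin-width [BKTW22]. They combine the values of independent subproblems, which a single path cannot do directly. We are not aware of an earlier shortest-path formulation of size $f(m)\,n$ for either class considered here.

Section 2 fixes the models. In Section 3, we construct the formulations, first for general staircase instances and then for project scheduling. Section 4 contains the lower bounds, and Section 5 states what remains open.

## 2 Staircase Compatibility and Flow Formulations

Let $G=(V,E)$ be a compatibility graph whose nodes are partitioned into totally ordered stable sets $V_1,\dots,V_m$, where $m\ge2$. A *solution* is a tuple $s\in V_1\times\dots\times V_m$ of pairwise adjacent nodes. We denote the set of solutions by $X$, assume $X\neq\emptyset$, and put

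$$P:=\operatorname{conv}\{\chi^s\mid s\in X\}\subseteq\mathbb R^V,$$

where $\chi^s$ is the incidence vector of $s$. We write $[m]:=\{1,\dots,m\}$. Logarithms are binary, and powers of two may have negative exponents.

**Definition 2.1** (Staircase Relation)**.** *A relation between two finite totally ordered sets is a* staircase relation *if it is closed under componentwise minimum and maximum.*

This is (Rule 2b) of [BGMS18]. In a staircase instance it holds for the edges between any two subsets, and it is the only property of such instances that we use. It implies that $X$ is a *sublattice*, i.e. closed under componentwise minimum and maximum as well.

An inequality $\varphi(a)\le\psi(b)$ or $\varphi(a)<\psi(b)$ between nondecreasing functions defines a staircase relation. Intersections of staircase relations are staircase relations, and so are their restrictions to subsets of the two ordered sets.

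**Definition 2.2** (Flow Formulation)**.** *A* flow formulation *of $P$ consists of a digraph with arc set $A$, a polyhedron*

$$Q=\{f\in\mathbb R^A\mid f(\delta^+(v))-f(\delta^-(v))=b_v\ \ \forall v,\quad \underline f\le f\le\overline f\}$$

*with possibly infinite bounds, and an affine map $\pi$ with $\pi(Q)=P$.*

**Definition 2.3** (Shortest-Path Formulation)**.** *A* shortest-path formulation *of $X$ is an acyclic digraph with a source and a sink, some of whose arcs are labelled by a node of $V$. Every source–sink path has to carry exactly one label from each $V_i$, and the resulting tuples have to be exactly those in $X$.*

Different paths may visit the subsets in different orders. Sending one unit of flow and adding up the flow on equally labelled arcs gives a flow formulation of $P$. Shortest-path formulations of several sets yield one of their union by identifying all sources and all sinks.

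**Project Scheduling** Each task $i\in[m]$ has a finite set $T_i\subset\mathbb R$ of starting times, and $V_i=\{i\}\times T_i$. A schedule $s\in T_1\times\dots\times T_m$ is feasible if

$$s_i-s_j\le d_{ij}\qquad(\forall i\ne j).\tag{1}$$

We take all $d_{ij}$ finite and represent absent lags by large numbers. These instances form a proper subclass of the staircase instances [BGMS18, Section 2.1].

**Windows and Pivots** The following normal form will be used repeatedly. Its pivots play the role of the block boundaries in sliding-window algorithms [vH92].

**Lemma 2.4.** *Let $R$ be a nonempty staircase relation with projections $A$ and $B$. There are nondecreasing maps $\mathrm{lo},p,\mathrm{hi}\colon B\to A$ with $\mathrm{lo}\le p\le\mathrm{hi}$ and*

$$R=\{(a,b)\in A\times B\mid \mathrm{lo}(b)\le a\le\mathrm{hi}(b)\}.$$

*The values of $p$, called* pivots*, can be chosen such that every pivot other than $p(b)$ is smaller than $\mathrm{lo}(b)$ or at least $\mathrm{hi}(b)$.*

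*Proof.* Let $\mathrm{lo}(b)$ and $\mathrm{hi}(b)$ be the smallest and the largest partner of $b$. Closure under minimum and maximum makes both maps nondecreasing. Let $a\in A$ lie between $\mathrm{lo}(b)$ and $\mathrm{hi}(b)$, and take $(a,b')\in R$. If $b'\ge b$, then $(a,b)$ is the minimum of $(a,b')$ and $(\mathrm{hi}(b),b)$. Otherwise, it is the maximum of $(a,b')$ and $(\mathrm{lo}(b),b)$. Thus $(a,b)\in R$.

We define $p$ in rounds. Take the smallest unassigned $b_0$ and set $p(b):=\mathrm{hi}(b_0)$ for all unassigned $b$ with $\mathrm{lo}(b)\le\mathrm{hi}(b_0)$. Each round assigns an initial segment of the remaining elements. For $b$ in this segment, we have $\mathrm{lo}(b)\le p(b)\le\mathrm{hi}(b)$, earlier pivots are smaller than $\mathrm{lo}(b)$, and later pivots are at least $\mathrm{hi}(b)$. □

## 3 Structural Properties

### 3.1 General Staircase Instances

A *tree set* is a set of the form

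$$\{s\in V_1\times\dots\times V_m\mid (s_i,s_j)\in R_{ij}\text{ for all edges }ij\text{ of a tree on }[m]\}$$

with staircase relations $R_{ij}$. It is the solution set of an instance with a cycle-free dependency graph in the sense of [BGM20]. We first show that a bounded number of tree sets suffices to describe any staircase instance. The description of sublattices by monotone bounds in the proof is classical [Top76], and the case distinction by tightest bounds also appears in [Cha13].

**Theorem 3.1.** *Every sublattice $X\subseteq V_1\times\dots\times V_m$ is a union of at most $m^{3m}$ tree sets.*

*Proof.* We use induction on $m$. For $m=2$, the set $X$ is a tree set itself.

*Eliminating a subset.* Let $m\ge3$. Let $X'$ be the projection of $X$ onto the first $m-1$ coordinates and $W$ its projection onto the last one. For $k<m$, Lemma 2.4 describes the projection onto the coordinates $m$ and $k$ by $l_k(s_k)\le z\le u_k(s_k)$ with $z\in W$ and nondecreasing maps $l_k,u_k$. We claim that

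$$(s,z)\in X\iff s\in X',\ z\in W,\ \max_k l_k(s_k)\le z\le\min_k u_k(s_k).\tag{2}$$

Only sufficiency needs an argument. Take some $(s,z_0)\in X$ and, for each $k<m$, a point $t^k\in X$ with $t^k_k=s_k$ and $t^k_m=z$. If $z_0\le z$, then $(s,z)$ is the maximum of $(s,z_0)$ and $\min_k t^k$. The case $z_0>z$ is symmetric.

For $i,j<m$, let $X'_{ij}$ consist of those $s\in X'$ for which $i$ attains the maximum and $j$ the minimum in (2). It is a sublattice, so it is a union of at most $(m-1)^{3(m-1)}$ tree sets. Let $Y\ne\emptyset$ be one of them. We show that

$$Z:=\{(s,z)\mid s\in Y,\ z\in W,\ l_i(s_i)\le z\le u_j(s_j)\}$$

is a union of at most $3(m-1)$ tree sets. This suffices, because $X$ is the union of all these sets $Z$ and

$$(m-1)^2\cdot(m-1)^{3(m-1)}\cdot3(m-1)=3(m-1)^{3m}\le m^{3m}.$$

*Locating the new subset on the tree.* Replace each edge relation of $Y$ by the corresponding projection of $Y$, which does not change $Y$. Let $i=i_0,i_1,\dots,i_k=j$ be the path from $i$ to $j$ in the tree, so $k\le m-2$. On the values that $Y$ takes in coordinate $i_h$, define

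$$g_h(a):=\max\{l_i(y_i)\mid y\in Y,\ y_{i_h}=a\}.$$

These maps are nondecreasing, since $Y$ is closed under maxima.

Apply Lemma 2.4 to the relation $R$ on the edge $i_hi_{h+1}$, with $a$ in coordinate $i_h$ and $b$ in coordinate $i_{h+1}$. For $(a,b)\in R$, the two sides of this edge can be completed independently. Hence

$$g_{h+1}(b)=\max\{g_h(a)\mid(a,b)\in R\}=g_h(\mathrm{hi}(b)).$$

Moreover, $l_i(y_i)\le u_j(y_j)$ holds on $Y\subseteq X'$. Every $s\in Y$ therefore satisfies

$$l_i(s_i)=g_0(s_{i_0})\le g_1(s_{i_1})\le\dots\le g_k(s_j)\le u_j(s_j).$$

We split $Z$ according to the position of $z$ in this chain. The part with $g_k(s_j)\le z\le u_j(s_j)$ is a tree set, in which $m$ is a leaf attached to $j$. It remains to write each part with $g_h(s_{i_h})\le z<g_{h+1}(s_{i_{h+1}})$ as a union of three tree sets.

*Resolving a triangle.* Write $a=s_{i_h}$ and $b=s_{i_{h+1}}$. Discard the values $z<\min g_h$, and put $c=c(z):=\max\{a'\mid g_h(a')\le z\}$, which is nondecreasing in $z$. The conditions on $a$, $b$ and $z$ become

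$$\mathrm{lo}(b)\le a\le c<\mathrm{hi}(b).\tag{3}$$

Let $p^+(a)$ be the smallest pivot greater than $a$ and $p^-(c)$ the largest pivot not greater than $c$, with values $+\infty$ and $-\infty$ if there is none. Consider the three systems

$$\begin{aligned}
\mathrm{lo}(b)\le a\le p(b),&\qquad p(b)\le c<\mathrm{hi}(b);\\
\mathrm{lo}(b)\le a<p(b),&\qquad a\le c<p^+(a);\\
p(b)\le c<\mathrm{hi}(b),&\qquad p^-(c)<a\le c.
\end{aligned}$$

By Lemma 2.4, we have $p^+(a)=p(b)$ in the second system and $p^-(c)=p(b)$ in the third. So the systems describe the solutions of (3) with $a\le p(b)\le c$, with $c<p(b)$ and with $p(b)<a$, respectively. Each consists of two staircase relations that form a path on $\{i_h,i_{h+1},m\}$. Replacing the edge $i_hi_{h+1}$ by this path yields a tree set. □

A tree may branch, so it does not give a shortest-path formulation immediately. The staircase property allows us to arrange all of its subsets on a common line.

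**Lemma 3.2.** *Every nonempty tree set has a shortest-path formulation with at most $2\cdot4^m|V|$ arcs.*

*Proof.* Again replace the edge relations by the projections of the tree set, and discard unused nodes. Root the tree and apply Lemma 2.4 to each edge, with $a$ belonging to the parent and $b$ to the child. Every allowed pair is of *type 1*, meaning $\mathrm{lo}(b)\le a\le p(b)$, or of *type 2*, meaning $p(b)<a\le\mathrm{hi}(b)$. Fix one of the $2^{m-1}$ assignments of types to the edges.

We build a word, starting with the nodes of the root subset in increasing order and processing the edges from the root downwards. For each edge, first insert a *barrier* belonging to this edge directly after each pivot. Then insert the nodes of the child:

- For type 1, put $b$ directly before $\mathrm{lo}(b)$.
- For type 2, put $b$ directly after $\mathrm{hi}(b)$, and disable $b$ if $p(b)=\mathrm{hi}(b)$.

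Nodes inserted at the same place are sorted increasingly, so the whole child subset appears in increasing order. The final word has length at most $2|V|$.

By Lemma 2.4, a pair $(a,b)$ on an edge of type 1 is allowed exactly if $b$ precedes $a$ with no barrier of this edge in between. On an edge of type 2, it is allowed exactly if $b$ is not disabled and $a$ precedes $b$ with no such barrier in between. Each type thus prescribes which end of its edge is selected first.

The network has a state $(k,S)$ for each position $k$ and each $S\subseteq[m]$, where $S$ records the subsets already served. A node of $V_i$ may always be skipped. It may be selected, by an arc labelled with it, if it is not disabled, $i\notin S$, and all tree neighbours that have to precede $i$ lie in $S$. A barrier of the edge $ij$ may be passed only if $|S\cap\{i,j\}|\ne1$. The source is the beginning of the word with $S=\emptyset$, and the sink is its end with $S=[m]$.

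This network has at most $4\cdot2^m|V|$ arcs and represents exactly the tuples of the chosen types. We take the union over all assignments. □

**Example 3.3.** *In [BGMS18, Example 2.4], the nodes $b_1,b_2,b_3$ have the windows $[a_1,a_1]$, $[a_1,a_3]$, $[a_2,a_3]$ and the pivots $a_1,a_1,a_3$. With disabled nodes in parentheses, the two words are*

$$b_1\,b_2\,a_1\mid b_3\,a_2\,a_3\mid\qquad\text{and}\qquad a_1\,(b_1)\mid a_2\,a_3\,b_2\,(b_3)\mid .$$

*The first produces four of the six compatible pairs, and the second produces the other two.*

Theorem 3.1 and Lemma 3.2 together give the general upper bound.

**Theorem 3.4.** *Every staircase instance with $m$ subsets has a shortest-path formulation with at most $2\cdot4^m m^{3m}|V|$ arcs.*

### 3.2 Project Scheduling

We will see in Section 4.2 that tree sets cannot lead to a single-exponential bound. For project scheduling, we use a geometric covering instead. For an ordered pair $e=(i,j)$ of distinct tasks, let

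$$\sigma_e(z):=d_{ij}-z_i+z_j$$

be the slack in (1). Slacks do not change under a common shift of all tasks, so we work in the polytope

$$\Pi:=\{z\in\mathbb R^m\mid z_1=0,\ \sigma_e(z)\ge0\ \ \forall e\}.$$

When speaking of trees and forests, we regard the ordered pairs as the edges of an undirected multigraph on $[m]$. The next lemma identifies forests by their degree vectors, an idea familiar from triangulations of root polytopes [Pos09].

**Lemma 3.5.** *The polytope $\Pi$ has at most $16^m$ nonempty faces. Moreover, there is a list of at most $16^m$ spanning trees that contains, for every $z$, a minimum spanning tree with respect to the weights $\sigma_e(z)$.*

*Proof.* For a forest $F$, we have

$$\sum_{e\in F}\sigma_e(z)=d(F)-c(F)^\top z,$$

where $c(F)$ is its out-degree vector minus its in-degree vector. Both degree vectors have sum less than $m$, so $c(F)$ takes at most $4^m\cdot4^m$ values. For the list, keep one spanning tree with smallest $d(F)$ for each value of $c(F)$ that occurs.

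For a nonempty face, choose a maximal forest $F$ among the constraints that are tight on all of it. Tightness of $F$ fixes all differences within the components of $F$, and hence implies tightness of the other constraints defining the face. So the face is the set of maximizers of $c(F)^\top z$ over $\Pi$, and it is determined by $c(F)$. □

**Theorem 3.6.** *There is a set $\mathcal R\subseteq\Pi$ with $|\mathcal R|\le2^{24m}$ such that for every $z\in\Pi$ some $r\in\mathcal R$ satisfies*

$$\sigma_e(r)\le6\,\sigma_e(z)\qquad(\forall e).$$

Equivalently, $\Pi$ is the union of the shrunken copies $\frac16r+\frac56\Pi$, all of which lie inside $\Pi$. For arbitrary polytopes, no such bound in terms of the dimension exists, since every vertex needs its own copy. The third step of the proof is a hierarchical rounding similar to that used in metric compression [IW17]. The first two steps remove the need to store its scales explicitly.

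*Proof.* Fix $z\in\Pi$ and $\eta>0$, and put $\omega_e:=\sigma_e(z)+\eta$. Take a minimum spanning tree $F$ for $z$ from the list in Lemma 3.5. Then

$$\omega_f\le\omega_e\quad\text{for all }f\text{ on the path in }F\text{ between the ends of }e.\tag{4}$$

We assign to $(z,\eta)$ a point $y^*\in\Pi$ and one of at most $2^{24m}$ codes.

*Step 1: a small face.* Let $y^*$ minimize

$$g(y):=\sum_{f\in F}\sigma_f(y)/\omega_f$$

over $y\in\Pi$ subject to $\sigma_e(y)/\omega_e\le2$ for all $e$. This linear program is feasible, as $z$ shows. By duality, there are multipliers $\mu_e\ge0$ such that $y^*$ minimizes

$$L(y):=g(y)+\sum_e\mu_e\bigl(\sigma_e(y)/\omega_e-2\bigr)$$

over $\Pi$, with $L(y^*)=g(y^*)\ge0$. Put $M:=\sum_e\mu_e$. From $0\le L(z)\le m-M$ we get $M\le m$.

Let $\Phi\ni y^*$ be the face of $\Pi$ on which $L$ is minimal. Then

$$g(y)\le L(y)+2M\le L(z)+2M\le2m\qquad(\forall y\in\Phi).\tag{5}$$

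*Step 2: the scales.* Let $F'$ consist of those $f\in F$ whose slack does not vanish identically on $\Phi$. Fix a point $c\in\Phi$, depending only on $F$ and $\Phi$, that maximizes $\prod_{f\in F'}\sigma_f$. The maximum is positive. The first-order condition for its logarithm gives

$$\sum_{f\in F'}\sigma_f(y)/\sigma_f(c)\le|F'|\le m\qquad(\forall y\in\Phi).\tag{6}$$

For $f\in F'$, let $h_f$ be the largest power of two not exceeding $\min\{\sigma_f(c),\omega_f\}$. For $f\in F\setminus F'$, put $h_f:=0$. On $F'$ we have $1/h_f\le2/\sigma_f(c)+2/\omega_f$, so (5) and (6) imply

$$\sum_{f\in F'}\sigma_f(y)/h_f\le6m\qquad(\forall y\in\Phi).\tag{7}$$

For $f\in F'$, record the nonnegative integers

$$k_f:=\lfloor\log\sigma_f(c)\rfloor-\log h_f,\qquad q_f:=\lfloor\sigma_f(y^*)/h_f\rfloor.$$

Note that $k_f\le2^{k_f}\le\sigma_f(c)/h_f$. By (7), applied to $c$ and to $y^*$, each of the vectors $k$ and $q$ has sum at most $6m$. This leaves at most $\binom{7m}{m}\le2^{7m}$ possibilities for each. The data $F,\Phi,k$ determine $h$.

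*Step 3: preventing errors from accumulating.* Root $F$ at task 1. For a task $i$ and $t\ge0$, let $\mathrm{top}_t(i)$ be the highest vertex of the component of $i$ in the forest $\{f\in F\mid h_f\le t\}$. For $i\ne1$, let $h_i$ be the value of $h$ on the edge from $i$ to its parent, and put $a(i):=\mathrm{top}_{h_i}(i)$. If $h_i>0$, record

$$\rho_i:=\bigl\lfloor(y^*_i-y^*_{a(i)})/h_i\bigr\rfloor\bmod4.$$

The code is $(F,\Phi,k,q,\rho)$. There are at most $16^m\cdot16^m\cdot2^{14m}\cdot4^m=2^{24m}$ codes. For each code that occurs, put one of the associated points $y^*$ into $\mathcal R$.

*Step 4: verification.* Let $r\in\mathcal R$ represent the code of $(z,\eta)$, and let $\delta:=r-y^*$. Both points lie in $\Phi$ and have the same vector $q$. Hence $|\delta_i-\delta_j|\le h_f$ for every $f=(i,j)\in F$. We claim that

$$|\delta_i-\delta_{a(i)}|\le h_i\qquad(\forall i\ne1).\tag{8}$$

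First observe that if (8) holds for all non-root vertices on the path from $j$ to the root, then

$$|\delta_j-\delta_{\mathrm{top}_t(j)}|\le2t\qquad(\forall t\ge0).\tag{9}$$

Indeed, the sequence $j,a(j),a(a(j)),\dots$ reaches $\mathrm{top}_t(j)$. Before it does, the values $h_j,h_{a(j)},\dots$ increase strictly and are at most $t$. Each is zero or a power of two, so their sum is at most $2t$.

We now prove (8) from the root downwards. If $j$ is the parent of $i$, then $a(i)=\mathrm{top}_{h_i}(j)$, and (9) gives $|\delta_i-\delta_{a(i)}|\le3h_i$. This settles the case $h_i=0$. Otherwise, the integers

$$\bigl\lfloor(r_i-r_{a(i)})/h_i\bigr\rfloor\quad\text{and}\quad\bigl\lfloor(y^*_i-y^*_{a(i)})/h_i\bigr\rfloor$$

differ by at most 3 and agree modulo 4. So they are equal, and (8) follows.

Finally, let $e=(i,j)$ be arbitrary, and let $t$ be the largest $h_f$ on the path in $F$ between $i$ and $j$. Then $\mathrm{top}_t(i)=\mathrm{top}_t(j)$, and $t\le\omega_e$ by (4). Using (9) twice, we obtain

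$$\sigma_e(r)\le\sigma_e(y^*)+4t\le6\omega_e=6\sigma_e(z)+6\eta.$$

The set $\mathcal R$ is finite and does not depend on $\eta$. Hence one of its points satisfies these inequalities for arbitrarily small $\eta$. □

The margin provided by Theorem 3.6 allows a path to remember rounded deadlines instead of exact ones.

**Theorem 3.7.** *Every project scheduling instance (1) with $m$ tasks has a shortest-path formulation with at most $2^{29m}|V|$ arcs.*

*Proof.* Fix $r\in\mathcal R$ and put $\kappa_{ij}:=\sigma_{(i,j)}(r)\ge0$. For a schedule $s$, consider the shifted times $w_i:=s_i-r_i$. Then $s$ is feasible exactly if $w_i\le w_j+\kappa_{ij}$ for all $i\ne j$. The inequalities $\sigma_e(r)\le6\sigma_e(s)$ read $w_i\le w_j+\frac56\kappa_{ij}$.

If $\kappa_{ij}>0$, let $\Delta_{ij}$ be the largest power of two not exceeding $\kappa_{ij}/6$, and put

$$\varphi_{ij}(t):=\Delta_{ij}\lfloor(t+\kappa_{ij})/\Delta_{ij}\rfloor.$$

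If $\kappa_{ij}=0$, put $\varphi_{ij}(t):=t$. In both cases,

$$t+\tfrac56\kappa_{ij}\le\varphi_{ij}(t)\le t+\kappa_{ij}.\tag{10}$$

Let $X_r$ be the set of schedules with $w_i\le\varphi_{ij}(w_j)$ for all $i\ne j$. The right inequality in (10) gives $X_r\subseteq X$. The left one, together with Theorem 3.6, gives $X=\bigcup_{r\in\mathcal R}X_r$.

To represent $X_r$, sort the nodes of $V$ by their shifted times $t_1\le\dots\le t_{|V|}$ and scan them in this order. Before the $k$-th node is examined, the state consists of $k$, the set $S$ of tasks already scheduled, and the deadlines

$$\theta_i=\min_{j\in S}\varphi_{ij}(w_j)\qquad(i\notin S).$$

The source has $k=1$, $S=\emptyset$ and infinite deadlines. The $k$-th node may be skipped. If it belongs to a task $j\notin S$, it may also be selected, which adds $j$ to $S$ and replaces each remaining $\theta_i$ by $\min\{\theta_i,\varphi_{ij}(t_k)\}$. Selecting the last missing task leads to the sink. Apart from the sink, we keep only reachable states with $k\le|V|$ and $\theta_i\ge t_k$ for all $i\notin S$.

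If a path selects $j$ before $i$, the deadline enforces $w_i\le\varphi_{ij}(w_j)$. The opposite constraint holds because $w_j\le w_i\le\varphi_{ji}(w_i)$. Conversely, the scan of any $s\in X_r$ satisfies $t_k\le w_i\le\theta_i$ for all $i\notin S$. So the paths represent exactly $X_r$.

To count the states, fix $k$, $S\ne\emptyset$ and $i\notin S$, and let $j\in S$ minimize $\kappa_{ij}$. Since $w_j\le t_k$, we have

$$t_k\le\theta_i\le t_k+\kappa_{ij}.$$

If $\kappa_{ij}=0$, this determines $\theta_i$. Otherwise, all $\Delta_{ij'}$ with $j'\in S$ are multiples of $\Delta_{ij}$, and so is $\theta_i$. As $\kappa_{ij}<12\Delta_{ij}$, at most 12 values remain. Hence there are at most $\sum_S12^{m-|S|}=13^m$ states for each $k$, each with at most two outgoing arcs. The union over $\mathcal R$ has at most $2^{24m}\cdot2\cdot13^m|V|\le2^{29m}|V|$ arcs. □

**Remark 3.8.** *A shortest-path formulation can absorb $k$ side constraints $c^\top\chi^s\le C$ with nonnegative integer data and $C\le W$. Storing the partial sums in the states multiplies its size by at most $(W+1)^k$ and describes the new integer hull exactly. For integer energies, this applies to a cap on the consumption in $k$ averaging intervals of the timetabling problem in [BGMS18, Section 4.1].*

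## 4 Lower Bounds

### 4.1 A Lower Bound for Flow Formulations

We now show that Theorem 3.7 is optimal up to the constant in the exponent, even among all flow formulations.

We need the following fact. There is an $\varepsilon>0$ such that, for every even $m\ge4$, some connected 3-regular graph $H$ on $[m]$ has at least $\varepsilon m$ edges leaving each set of $m/2$ vertices. For large $m$ this follows from [Bol88], and for the finitely many other values connectivity suffices. Our instance is

$$T_i=\{0,\dots,n-1\}\quad(\forall i\in[m]),\qquad|s_i-s_j|\le1\quad(\forall ij\in E(H)).\tag{11}$$

Once the redundant constraints for nonadjacent tasks are omitted, its dual-flow formulation [BGMS18, Model (9)] has size $O(mn)$.

**Theorem 4.1.** *There is a constant $\gamma>0$ such that, for all even $m\ge4$ and all $n\ge5$, every flow formulation for Instance (11) has at least $2^{\gamma m}n/16$ arcs.*

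*Proof.* Consider a flow formulation with arc set $A$.

*Passing to a face.* Let $q:=\lfloor(n-1)/4\rfloor\ge n/8$, and call $\{4b-2,4b-1,4b\}$ the $b$-th *block*, for $b=1,\dots,q$. Consider the face of $P$ on which only time 0 and the times in these blocks are used. As $H$ is connected, each of its schedules is either identically 0 or contained in one block.

The preimage of this face is a face of $Q$, obtained by fixing some arcs at their bounds. Let $Q$ denote this face from now on. We also drop the coordinates for time 0, so that the zero schedule becomes the origin. Let $K$ be the cone generated by the vectors $\chi^s$ of the other schedules in the face. Every $y\in K$ is nonnegative and satisfies

$$y(V_1)=\dots=y(V_m)=:\mu(y),\qquad y_u+y_v\le\mu(y)\tag{12}$$

for all incompatible nodes $u,v$ of different tasks.

*Removing the capacities.* Choose $f^0\in Q$ that is mapped to the origin. The linear part of $\pi$ maps the cone generated by $Q-f^0$ onto $K$. The feasible directions at $f^0$ are represented by the nonnegative circulations in the residual digraph, which has at most $2|A|$ arcs. So the residual arcs carry vectors $w(a)$ with

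$$K=\Bigl\{\sum_ag_aw(a)\ \Big|\ g\ge0\text{ is a circulation}\Bigr\}.$$

No directed cycle is negative in any coordinate. Adding node potentials coordinatewise, we may thus assume $w(a)\ge0$ for all $a$.

Let $s$ be a schedule in a block, and decompose a circulation representing $\chi^s$ into cycles. The weight of each cycle lies in $K$ and is supported on the nodes of $s$. By (12), it is a multiple of $\chi^s$. Hence there is a directed cycle $Z_s$ of weight $\lambda_s\chi^s$ with $\lambda_s>0$.

Let $A_b$ be the set of arcs of nonzero weight on the cycles $Z_s$ with $s$ in block $b$. The weights of these arcs are supported in block $b$, so the sets $A_b$ are pairwise disjoint. We fix $b$ and bound $|A_b|$.

*Classifying the schedules.* Traverse $Z_s$ once, beginning with some arc $a$ of nonzero weight. Call task $i$ *finished* once the accumulated weight on $(i,s_i)$ equals $\lambda_s$. Let $a'$ be the first arc after which at least $m/2$ tasks are finished, and let $p_s$ be the weight accumulated before $a'$. We group the schedules by the pair $(a,a')\in A_b\times A_b$. Let $\mathcal C$ be one of these classes.

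We claim that there is a set $I$ of $m/2$ tasks such that

$$(i,s_i)\text{ and }(j,t_j)\text{ are compatible for all }s,t\in\mathcal C,\ i\in I,\ j\notin I.\tag{13}$$

For $s,t\in\mathcal C$, the part of $Z_s$ before $a'$ and the part of $Z_t$ from $a'$ onwards form a closed walk. Its weight $y=p_s+\lambda_t\chi^t-p_t$ lies in $K$. By (12),

$$\mu(y)=p_s(V_i)+\lambda_t-p_t(V_i)\qquad(\forall i).$$

In particular, the differences $p_s(V_i)-p_s(V_j)$ are the same for all members of $\mathcal C$.

Fix one member. Let $I_0$ and $I_1$ be its sets of finished tasks immediately before and after $a'$, and choose $I_0\subseteq I\subseteq I_1$ with $|I|=m/2$. For a task in $I_1\setminus I_0$, the vector $w(a')$ is positive on one of its nodes. All members of $\mathcal C$ therefore agree on this task, which proves (13) if $i$ or $j$ lies in $I_1\setminus I_0$.

In the remaining case, $i\in I_0$ and $j\notin I_1$. Then $p_s(V_i)>p_s(V_j)$ holds for the fixed member, and thus for all members. It follows that

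$$y_{(i,s_i)}+y_{(j,t_j)}\ \ge\ p_s(V_i)+\lambda_t-p_t(V_j)\ =\ \mu(y)+p_s(V_i)-p_s(V_j)\ >\ \mu(y).$$

By (12), the two nodes are compatible. This proves (13).

*Counting the classes.* Let $ij\in E(H)$ with $i\in I$ and $j\notin I$. By (13), either no member of $\mathcal C$ starts $i$ at time $4b$, or no member starts $j$ at time $4b-2$. So at least $\varepsilon m/3$ tasks have one of these two outer times that no member uses. As $H$ is 3-regular, at least $\varepsilon m/12$ of them are pairwise nonadjacent.

Following [Raz16], let every edge of $H$ mark one of its ends, independently and uniformly at random. Marked tasks start at time $4b-1$. Every other task independently starts at $4b-2$ or $4b$, with equal probability. The resulting schedule is feasible. A given task takes a given outer time with probability $1/16$, and these events are independent for pairwise nonadjacent tasks.

The schedule thus lies in $\mathcal C$ with probability at most $(15/16)^{\varepsilon m/12}$. Since the classes cover all feasible schedules in block $b$, we get $|A_b|^2\ge(16/15)^{\varepsilon m/12}$. Summing over the blocks gives

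$$2|A|\ge\sum_{b=1}^q|A_b|\ge\frac n8\Bigl(\frac{16}{15}\Bigr)^{\varepsilon m/24}.\qquad\square$$

For odd $m$, we add an unconstrained task, which can be projected away again. Together with Theorem 3.7, this proves our main result.

**Corollary 4.2.** *There are constants $c,\gamma>0$ with the following property for all $m\ge4$ and $n\ge5$. Over all project scheduling instances with $m$ tasks and at most $n$ starting times per task, the worst-case minimum number of arcs of a flow formulation lies between $c\,2^{\gamma m}n$ and $2^{30m}n$. The same holds for shortest-path formulations.*

### 4.2 A Lower Bound for Unions of Cycle-Free Instances

The number of pieces in Theorem 3.1 is also optimal up to the constant in the exponent. This remains true if the pieces need not be staircase.

**Theorem 4.3.** *Let $m\ge3$, let $n$ be sufficiently large in terms of $m$, and let*

$$X=\{s\in[n]^m\mid s_1+1\le s_i\le s_m-1\ \text{ for }1<i<m\}.$$

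*Suppose that $X$ is a union of sets, each defined by arbitrary binary relations on the edges of some tree on $[m]$. Then there are at least $(m-2)!$ of these sets.*

*Proof.* Suppose there are fewer. Colour each pair $a<b$ of times by recording, for every piece and every ordered pair $(i,j)$ of neighbours in its tree, whether the relation allows $(s_i,s_j)=(a,b)$. The number of colours is bounded in terms of $m$. By Ramsey's theorem, there are $m$ times all of whose pairs have the same colour. Consider the schedules that use each of these times once. Exactly $(m-2)!$ of them lie in $X$.

Take a piece containing such a schedule. On the chosen times, each edge of its tree allows either both orders of its ends or exactly one. Orient the edges of the second kind accordingly and delete the others. Among the schedules under consideration, the piece contains precisely the linear extensions of this oriented forest.

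For $1<i<m$, all of these extensions put 1 before $i$ and $i$ before $m$. So the forest contains directed paths from 1 to $i$ and from $i$ to $m$. The unique path from 1 to $m$ is therefore directed and contains every task, and there is only one linear extension. Each piece thus covers at most one of the $(m-2)!$ schedules, a contradiction. □

## 5 Conclusion

We have studied the cost of replacing the dual-flow formulation of [BGMS18] by a primal one. For project scheduling with time lags, the worst-case number of arcs is $2^{\Theta(m)}n$, and shortest-path formulations already attain this bound. For general staircase instances, the dependence on $n$ is linear as well, because their solution sets are unions of a bounded number of cycle-free instances. The worst-case number of these pieces is $m^{\Theta(m)}$. Our bounds concern the size of formulations, and the constants in the constructions are too large for computational use.

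We have not closed the gap between $2^{\Omega(m)}n$ and $m^{O(m)}n$ arcs for general staircase instances. Theorem 4.3 shows that a better decomposition into tree sets cannot close it, while Theorem 3.6 relies on the lags being differences of real numbers. A superexponential lower bound would give a quantitative form to the observation of [BGMS18] that staircase compatibility is more general than project scheduling.

## References

[BGM20] Andreas Bärmann, Patrick Gemander, and Maximilian Merkert. The clique problem with multiple-choice constraints under a cycle-free dependency graph. *Discrete Applied Mathematics*, 283:59–77, 2020.

[BGMS18] Andreas Bärmann, Thorsten Gellermann, Maximilian Merkert, and Oskar Schneider. Staircase compatibility and its applications in scheduling and piecewise linearization. *Discrete Optimization*, 29:111–132, 2018. Numbering refers to the preprint of 9 April 2018.

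[BKTW22] Édouard Bonnet, Eun Jung Kim, Stéphan Thomassé, and Rémi Watrigant. Twin-width I: Tractable FO model checking. *Journal of the ACM*, 69(1), 2022.

[Bol88] Béla Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3):241–244, 1988.

[Cha13] Timothy M. Chan. Klee's measure problem made easy. In *Proceedings of FOCS*, pages 410–419, 2013.

[FP15] Samuel Fiorini and Kanstantsin Pashkovich. Uncapacitated flow-based extended formulations. *Mathematical Programming*, 153(1):117–131, 2015.

[HO26] Akihiro Higashitani and Hidefumi Ohsugi. A matroidal criterion for flow polytopes to be order polytopes. arXiv:2607.25426, 2026.

[IW17] Piotr Indyk and Tal Wagner. Near-optimal (Euclidean) metric compression. In *Proceedings of SODA*, 2017.

[MMS19] Karola Mészáros, Alejandro H. Morales, and Jessica Striker. On flow polytopes, order polytopes, and certain faces of the alternating sign matrix polytope. *Discrete & Computational Geometry*, 62:128–163, 2019.

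[MSSU01] Rolf H. Möhring, Andreas S. Schulz, Frederik Stork, and Marc Uetz. On project scheduling with irregular starting time costs. *Operations Research Letters*, 28(4):149–154, 2001.

[Pos09] Alexander Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.

[Raz16] Igor Razgon. On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica*, 75(2):277–294, 2016.

[Rot17] Thomas Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[Top76] Donald M. Topkis. The structure of sublattices of the product of $n$ lattices. *Pacific Journal of Mathematics*, 65(2):525–532, 1976.

[vH92] Marcel van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. *Pattern Recognition Letters*, 13(7):517–521, 1992.
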